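\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tw}{\widetilde{w}}
\newcommand{\step}[1]{\medskip\noindent$\triangleright$ \textbf{#1}}

\title{The optimal remainder exponent in the two-term expansion of the value function for a class of degenerate turnpikes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A\v{s}kovi\'c, Tr\'elat and Zidani proved that the value function of a strictly dissipative, locally controllable problem has a two-term expansion in the horizon $T$, with remainder $\mathrm{o}(1)$. We determine the best power of $T$ that can replace this remainder under three further conditions: the data are $C^2$, the extended velocity sets are convex, and motion near the turnpike is never cheaper than rest, up to a total derivative. Let the static cost be $C^r$, $r\geqslant2$, with a Hessian of corank $k\geqslant1$. If $r>2k-2$, the remainder is $\mathrm{O}(T^{-\gamma})$ with $\gamma=\frac{r-2k+2}{r+2k-2}$. Examples satisfying all the assumptions show that $\gamma$ is optimal, that no power rate holds if $r=2k-2$, and that no rate at all holds if $r<2k-2$. The estimate depends on the uniqueness of optimal solutions, which the expansion itself does not need. If uniqueness may fail at countably many horizons, the remainder can decay arbitrarily slowly, even for scalar $C^\infty$ problems.
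\end{abstract}

\section{Introduction}
The speed at which a value function approaches its large-time profile has mostly been studied in weak KAM theory, under hyperbolicity assumptions on the Aubry set. The convergence is exponential for hyperbolic fixed points \cite{IS}, and its optimal order is $1/T$ in the presence of hyperbolic periodic orbits \cite{CZ}. The degenerate case is known mainly through examples. Degenerate fixed points are considered in \cite{WY}, and \cite{Ni} gives smooth scalar examples with arbitrarily slow convergence in the related vanishing discount problem.

\medskip
In optimal control, the same question belongs to turnpike theory, where hyperbolicity again gives exponential estimates \cite{TZ}. Following work on the linear quadratic case (\cite{EKPZ}, \cite{ATZlq}), A\v{s}kovi\'c, Tr\'elat and Zidani \cite{ATZ} showed that strict dissipativity and local controllability lead to
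\begin{equation}\label{exp}
v(T,x,z)=T\bar v+v_f(x)+v_b(z)+R(T),\qquad R(T)\to0 .
\end{equation}
Here $v(T,x,z)$ is the least cost of joining $x$ to $z$ in time $T$, $\bar v$ is the optimal static cost, and $v_f,v_b$ are stabilization costs. Their theorem allows the turnpike to be degenerate to any order, and gives no rate for $R$.

\medskip
One hypothesis of \cite{ATZ} is that the optimal solution is unique for every large $T$. It serves there only to fix notation. We show that it governs the size of $R$. For the class of problems defined in Section \ref{secass}, with a $C^r$ static cost of corank $k$ and $r>2k-2$, uniqueness forces
\begin{equation}\label{gamma}
R(T)=\mathrm{O}(T^{-\gamma}),\qquad \gamma:=\frac{r-2k+2}{r+2k-2},
\end{equation}
however flat the static cost may be. The reason is that a long optimal trajectory can settle only at very few levels of the static cost, whereas uniqueness makes this level vary continuously with $T$. We then construct problems in the same class, uniquely solvable for \emph{every} horizon, which show that neither the exponent nor the condition $r>2k-2$ can be improved. Without uniqueness, no rate holds even in dimension one.

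\medskip
The threshold $2k-2$ is known from another question. Mather \cite{Ma} constructed potentials of any regularity below $C^{2k-2}$ on the $k$-torus whose quotient Aubry set is an interval. Sorrentino \cite{So} and Fathi, Figalli and Rifford \cite{FFR} showed that this is impossible with more regularity. These qualitative results carry no information in our setting, where the Aubry set is one point. We do borrow from Whitney \cite{Wh} and Mather the idea of a cost that is small along a fractal curve. The use of Taylor polynomials on small cubes is Yomdin's \cite{YC}, and cutting arcs out of minimizers is a standard device (see, e.g., \cite{Ni}). To our knowledge, the role of uniqueness, the exponent \eqref{gamma} and the uniquely solvable examples are new.

\section{Setting of the problem}
Let $f:\R^n\times\R^p\to\R^n$, $f^0:\R^n\times\R^p\to\R$, and let $\Omega\subset\R^p$ be compact. A pair $(y(\cdot),u(\cdot))$ is \emph{admissible} if $u$ is measurable with values in $\Omega$ and $\dot y=f(y,u)$. Given $x,z\in\R^n$, we consider
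\[
(\mathcal P_T)\qquad v(T,x,z):=\min\Big\{\int_0^Tf^0(y,u)\,dt\ \Big|\ (y,u)\text{ admissible},\ y(0)=x,\ y(T)=z\Big\}.
\]
The \emph{static problem} is $\bar v:=\min\{f^0(y,u)\mid f(y,u)=0\}$. Its minimizer $(\bar y,\bar u)$ is the turnpike, and we set $w:=f^0-\bar v$.

The value $v_f(x)$ is the minimum of $\int_0^\infty w(y,u)\,dt$ over admissible pairs starting at $x$. The value $v_b(z)$ is defined in the same way with the dynamics $-f$ and the initial point $z$. We call these problems $(\mathcal P_{\infty f})$ and $(\mathcal P_{\infty b})$. The remainder $R(T)$ is defined by the identity in \eqref{exp}.

The letters $c,C$ denote positive constants that may change from line to line.

\section{Assumptions}\label{secass}
\noindent\textit{\textbf{The assumptions of \cite{ATZ}}}:
\begin{itemize}
\item[$(A_1)$] $f$ and $f^0$ are $C^1$.
\item[$(A_2)$] The problems $(\mathcal P_{\infty f})$, $(\mathcal P_{\infty b})$, and $(\mathcal P_T)$ for all large $T$, each have exactly one optimal pair. The trajectories are denoted by $\widehat y_{\infty f}$, $\widehat y_{\infty b}$, $\widehat y_T$.
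\item[$(A_3)$] These trajectories stay in a bounded set independent of $T$.
\item[$(A_4)$] Their costs $\int w\,dt$ are bounded independently of $T$.
\item[$(A_5)$] The static minimizer and its Lagrange multiplier are unique, and $\bar u$ is interior to $\Omega$.
\item[$(A_6)$] (\textit{Strict dissipativity}) There are a bounded function $S$ and a function $\alpha$ of class $\mathcal K$ such that all admissible pairs satisfy
\[
\int_0^\tau w(y,u)\,dt\geqslant S(y(\tau))-S(y(0))+\int_0^\tau\alpha\big(|(y-\bar y,u-\bar u)|\big)\,dt .
\]
\item[$(A_7)$] The linearization of $f$ at $(\bar y,\bar u)$ satisfies the Kalman condition.
\item[$(A_8)$] The minimum time pairs joining points near $\bar y$ to $\bar y$ are uniformly bounded.
\end{itemize}
Under $(A_1)$--$(A_8)$, Theorem 5.1 of \cite{ATZ} states that $R(T)\to0$.

\medskip
\noindent\textit{\textbf{Additional assumptions}}: Fix integers $r\geqslant2$ and $k\geqslant1$.
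\begin{itemize}
\item[$(A_9)$] (\textit{Convexity}) For every $y$, the set $\{(f(y,u),f^0(y,u)+a)\mid u\in\Omega,\ a\geqslant0\}$ is convex.
\item[$(A_{10})$] (\textit{Motion is not cheaper than rest}) The maps $f,f^0$ are $C^2$. In affine coordinates $y=(q,\eta)$ centered at $\bar y$, where $\eta$ may be absent, there is a continuous map $q\mapsto u_q$ near $0$ with $u_0=\bar u$ and $f((q,0),u_q)=0$. The \emph{static cost} $W_0(q):=w((q,0),u_q)$ is $C^r$, and $\dim\ker D^2W_0(0)\leqslant k$. There are $\Sigma\in C^3(\R^n)$ and $c_1>0$ such that, for $y$ near $\bar y$ and all $u\in\Omega$,
\begin{equation}\label{rest}
\tw(y,u):=w(y,u)-\langle\nabla\Sigma(y),f(y,u)\rangle\ \geqslant\ W(y):=W_0(q)+c_1|\eta|^2 .
\end{equation}
\end{itemize}

\section{Comments}
Assumption $(A_9)$ is Filippov's usual condition for existence. It holds when $\Omega$ is convex, $f$ is affine in $u$ and $f^0$ is convex in $u$.

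\medskip
Assumption $(A_{10})$ is a control version of the condition on Lagrangians used in \cite{So}, where high regularity is likewise required only of the static cost. For smooth $\Phi$ and $V$, it holds for controlled gradient systems
\[
\dot y=-\nabla\Phi(y)+u,\qquad f^0=\tfrac12|u|^2+V(y),
\]
with $\Sigma=\Phi$. It also holds for mechanical systems
\[
\dot q=\eta,\quad\dot\eta=-\nabla\Phi(q)+u,\qquad f^0=\tfrac12|u|^2+a|\eta|^2+V(q),
\]
with $\Sigma=\langle\nabla\Phi(q),\eta\rangle$, provided that $a>\|D^2\Phi\|$ at the turnpike. In both cases $W_0=V+\frac12|\nabla\Phi|^2-\bar v$.

\medskip
By static optimality, $W\geqslant0=W(\bar y)$. No growth rate is imposed on $W_0$ or on $\alpha$. Note also that $\int w$ and $\int\tw$ differ by a term that depends only on the endpoints.

\section{Main results}
Let $\gamma$ be given by \eqref{gamma}.

\begin{theorem}\label{thmA}
Under $(A_1)$--$(A_{10})$, if $r>2k-2$, then $|R(T)|\leqslant CT^{-\gamma}$ for all large $T$. The one-sided estimate $R(T)\leqslant CT^{-\gamma}$ requires neither $(A_9)$ nor the uniqueness in $(A_2)$.
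\end{theorem}

\begin{theorem}\label{thmB}
Let $r\geqslant2$ and $k\geqslant1$. Suppose that either
\begin{itemize}
\item[(i)] $\omega(T)=T^{-\gamma'}$ with $\gamma'>\max(\gamma,0)$, or
\item[(ii)] $r<2k-2$, and $\omega$ is any positive function tending to $0$ at $+\infty$.
\end{itemize}
Then there is a problem satisfying $(A_1)$--$(A_{10})$ with these values of $r,k$ such that $R(T)\leqslant-\omega(T)$ for all large $T$. In this problem $\dot y=u$ in $\R^k$, $\Omega$ is a ball, $x=z$, and $f^0$ is $C^2$ and uniformly convex in $u$.
\end{theorem}

\begin{theorem}\label{thmC}
Let $\omega$ be any positive function tending to $0$. There is a scalar problem $\dot y=u$, $f^0=\frac12u^2+V(y)$, with $V\in C^\infty(\R)$, such that $R(T)\leqslant-\omega(T)$ for all large $T$. It satisfies $(A_1)$--$(A_{10})$ with $k=1$ and every $r$, except that $(\mathcal P_T)$ may have several solutions for $T$ in a countable set.
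\end{theorem}

\begin{remark}
Within the class $(A_1)$--$(A_{10})$, a $C^\infty$ static cost gives $R(T)=\mathrm{O}(T^{-1+\epsilon})$ for all $\epsilon>0$. A $C^2$ static cost gives $\mathrm{O}(1/T)$ for $k=1$, no power rate for $k=2$, and no rate at all for $k\geqslant3$.
\end{remark}

\subsection{Some useful lemmas}
By $(A_7)$, there are bounded controls $v_1,\dots,v_n$ steering the linearized system from $0$ to the basis vectors in time $1$. The implicit function theorem, applied to the controls $u_*+\sum\xi_iv_i$, gives the following property.

\begin{itemize}
\item[(LC)] If $f(y_*,u_*)=0$, with $(y_*,u_*)$ close to $(\bar y,\bar u)$, then any two points $y,y'$ close to $\bar y$ are joined in time $1$ by an admissible pair staying within $C(|y-y_*|+|y'-y_*|)$ of $(y_*,u_*)$.
\end{itemize}
We also recall that $\widehat y_{\infty f}(t)$ and $\widehat y_{\infty b}(t)$ tend to $\bar y$ \cite[Lemma 5.5, Corollary 5.6]{ATZ}. The proof of this fact does not use uniqueness.

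\begin{lemma}\label{lemloc}
For every neighbourhood $\mathcal O$ of $\bar y$ there is $t_0$ such that $\widehat y_T([t_0,T-t_0])\subset\mathcal O$ for all $T\geqslant2t_0$.
\end{lemma}
\begin{proof}
By (LC) and $(A_6)$, $|S(y)-S(\bar y)|\leqslant C|y-\bar y|$ near $\bar y$. By $(A_4)$ and $(A_6)$,
\begin{equation}\label{alpha}
\int_0^T\alpha\big(|(\widehat y_T-\bar y,\widehat u_T-\bar u)|\big)\,dt\leqslant C .
\end{equation}
Given $\epsilon>0$, if $t_0$ is large there are thus times $t_1\leqslant t_0-1$ and $t_2\geqslant T-t_0+1$ at which $|\widehat y_T-\bar y|\leqslant\epsilon$. Comparison with the pair that goes to $\bar y$, waits and leaves gives $\int_{t_1}^{t_2}w\leqslant C\epsilon$. Hence $\int_{t_1}^{t_2}\alpha\leqslant C\epsilon$. Speeds are bounded near $\bar y$, so leaving $\mathcal O$ would contribute a fixed positive amount to this integral. This is impossible for small $\epsilon$.
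\end{proof}

The next lemma is the only place where uniqueness and $(A_9)$ are used.

\begin{lemma}\label{lemcont}
Extend $\widehat y_T$ by the value $z$ after time $T$. For large $T$, the map $T\mapsto\widehat y_T$ is continuous for the uniform norm.
\end{lemma}
\begin{proof}
By \eqref{alpha}, for large $T$ there is an interval $[t,t+1]\subset(0,T)$ on which $\widehat y_T$ is uniformly close to $\bar y$ and $\widehat u_T$ is close to $\bar u$ in measure. Let $J$ be the subset where $|\widehat u_T-\bar u|\leqslant\frac12\operatorname{dist}(\bar u,\partial\Omega)$. For small $\xi$, the control $\widehat u_T+\mathbf 1_J\sum\xi_iv_i(\cdot-t)$ takes values in $\Omega$. The derivative at $\xi=0$ of the state at time $t+1$ is close to the identity. For small $h$ of either sign, we can therefore reach $\widehat y_T(t+1-h)$ at time $t+1$ with $\xi=\mathrm O(h)$, and then follow $\widehat y_T(\cdot-h)$. Thus $\limsup_{h\to0}v(T+h,x,z)\leqslant v(T,x,z)$.

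Let $T_i\to T$. By $(A_3)$, the trajectories $\widehat y_{T_i}$ are bounded and equi-Lipschitz. By $(A_9)$ and the Filippov--Cesari closure theorem \cite[Chapters 8--9]{Ce}, any uniform limit of a subsequence is admissible for $(\mathcal P_T)$, with cost at most $\limsup v(T_i,x,z)$. It is therefore optimal, and equals $\widehat y_T$ by $(A_2)$.
\end{proof}

\begin{lemma}\label{lemmove}
There are a ball $\mathcal O$ centered at $\bar y$ and $\tau_0>0$ with the following property. For $y,y'\in\mathcal O$ and $\tau\geqslant\tau_0$, some admissible pair joins $y$ to $y'$ in time $\tau$ with
\[
\int_0^\tau\tw\,dt\leqslant\tau W(y)+C|y-y'|^2 .
\]
Moreover, \eqref{rest} and $|\nabla W|^2\leqslant CW$ hold on $\mathcal O$.
\end{lemma}
\begin{proof}
For $y=(q,\eta)$, set $q_*=q-\epsilon\nabla W_0(q)$, $y_*=(q_*,0)$ and $a=|y-y_*|$. If $\epsilon>0$ is fixed and small, then
\[
0\leqslant W(y_*)\leqslant W(y)-ca^2,\qquad|\nabla W(y)|\leqslant Ca .
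\]
This gives the bound on $\nabla W$. Using (LC), go from $y$ to $y_*$, rest there for a time $\tau-2$, and go to $y'$. During the two transfers the pair stays within $Ca'$ of $(y_*,u_{q_*})$, where $a'=a+|y-y'|$. The $C^2$ function $\tw-W$ has a local minimum equal to $0$ at that point. Hence $\tw\leqslant W+Ca'^2\leqslant W(y)+Ca'^2$ during the transfers. The total cost is at most $\tau W(y)+Ca'^2-c(\tau-2)a^2$, and it suffices to take $\tau_0$ large.
\end{proof}

Fix a small closed cube $Q_0$ centered at $\bar y$, of side $\delta_0$, whose concentric triple lies in $\mathcal O$. Its closed dyadic subcubes of generation $j$ have side $\delta_j=2^{-j}\delta_0$. For such a cube $Q$, let $P_Q$ be the Taylor polynomial of $W$ of degree $r-1$ at its center. Set
\[
h_j=2^{-jr}h_0,\qquad\theta_j=2^{j(r/2-1)}\geqslant1,
\]
with $h_0$ so large that $W\leqslant h_0$ on $Q_0$ and $|W-P_Q|\leqslant h_j$ on every $Q$ of generation $j$. We use three facts.

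\begin{itemize}
\item[(F1)] There is $N_0=N_0(n,r)$ such that every set $Q\cap\{P_Q\leqslant h\}$ has at most $N_0$ connected components, and two points of a component are joined inside it by a path of length at most $N_0\delta_j$. The restriction $P_Q|_Q$ has at most $N_0$ local minimum values.
\end{itemize}
These are the standard bounds for semialgebraic sets of bounded complexity \cite[Chapter 4]{YC}. For the last one, note that $P_Q$ is constant on each component of its critical set in each face of $Q$.

\begin{itemize}
\item[(F2)] For each $A>0$, at most $C_A2^{jk}$ cubes of generation $j$ contain a point where $|\nabla W|\leqslant A\delta_j$.
\end{itemize}
Indeed, these cubes lie in $Q_0\cap\{|\nabla W|\leqslant C_A\delta_j\}$. As $Q_0$ is small, $W$ is uniformly convex on its slices parallel to the range of $D^2W(\bar y)$. So each slice of the above set has diameter $\mathrm O(\delta_j)$, and the set has volume $\mathrm O(\delta_j^{n-k})$.

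\begin{itemize}
\item[(F3)] The ends of a path of length $\mathrm O(\delta_j)$ in $\mathcal O\cap\{W\leqslant m+3h_j\}$ are joined by an admissible pair of duration $\mathrm O(\theta_j)$ with $\int(\tw-m)\,dt\leqslant Ch_j\theta_j$.
\end{itemize}
To see this, cut the path into $\lceil\theta_j\rceil$ equal parts, apply Lemma \ref{lemmove} with $\tau=\tau_0$ to each, and use $\delta_j^2/\theta_j^2\leqslant Ch_j$.

\medskip
Fix $A=\sup_{\mathcal O}\|D^2W\|+2h_0/\delta_0^2$. A cube $Q$ of generation $j$ is called \emph{$m$-critical} if $\min_Q|\nabla W|\leqslant A\delta_j$ and $P_Q|_Q$ has a local minimum value in $[m-2h_j,m+2h_j]$.

\begin{lemma}\label{lemocc}
Let $y:I\to Q_0$ be the restriction of an optimal trajectory of $(\mathcal P_T)$ to a compact interval, and let $m=\min_IW(y)$. For $Q$ of generation $j$, set
\[
E_Q=\{t\in I\mid y(t)\in Q,\ W(y(t))\leqslant m+h_j\}.
\]
\begin{itemize}
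\item[(a)] The part of $E_Q$ where $W(y)>m+h_{j+1}$ has measure at most $C\theta_j$.
\item[(b)] If $Q$ is not $m$-critical, then $|E_Q|\leqslant C\theta_j$.
\end{itemize}
Assertion (a) also holds, with $m=0$, for tails of $\widehat y_{\infty f}$ and $\widehat y_{\infty b}$ that lie in $Q_0$.
\end{lemma}
\begin{proof}
The set $y(E_Q)$ is covered by the components of $Q\cap\{P_Q\leqslant m+2h_j\}$, on which $W\leqslant m+3h_j$. By (F1), it suffices to treat the set $E\subset E_Q$ of times spent in one component $X$. Note that $\tw\geqslant W\geqslant m$ along $y$.

(a) Let $W(y(t_*))=m$. We treat separately the parts of $E$ before and after $t_*$. Let $t_1,t_2$ be the first and last times of one part. If $t_2-t_1\leqslant C\theta_j$, there is nothing to prove. Otherwise, replace the arc on $[t_1,t_2]$ by the pair given by (F1) and (F3). Spend the time saved on a loop at $y(t_*)$, which by Lemma \ref{lemmove} can be chosen with $\int(\tw-m)\leqslant0$. Optimality gives
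\[
\int_{t_1}^{t_2}(W(y)-m)\,dt\leqslant\int_{t_1}^{t_2}(\tw-m)\,dt\leqslant Ch_j\theta_j,
\]
and (a) follows. In infinite horizon no loop is needed, and the inequality holds with $m=0$ for all $t_1<t_2$ in $E$. For $\widehat y_{\infty b}$ one first reverses time.

(b) Let $t_1=\min E$ and $t_2=\max E$. We claim that a path of length $\mathrm O(\delta_j)$ in $\mathcal O\cap\{W\leqslant m+3h_j\}$ joins $y(t_1)$ to a point $y_-$ with $W(y_-)\leqslant m-h_j$.

If $|\nabla W|>A\delta_j$ on $Q$, take the segment of length $\delta_j$ in the direction $-\nabla W(y(t_1))$. By the choice of $A$, $W$ decreases along it, by at least $2h_j$ in total. Otherwise, let $y_-$ minimize $P_Q$ on $X$. It is a local minimum point of $P_Q|_Q$, with value at most $m+2h_j$. As $Q$ is not $m$-critical, this value is below $m-2h_j$. The claim follows from (F1).

Now go from $y(t_1)$ to $y_-$, perform a loop there, and go to $y(t_2)$. If $t_2-t_1\geqslant C\theta_j$, this can be done in time $t_2-t_1$, and optimality gives
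\[
0\leqslant\int_{t_1}^{t_2}(\tw-m)\,dt\leqslant Ch_j\theta_j-h_j(t_2-t_1-C\theta_j).
\]
Hence $|E|\leqslant t_2-t_1\leqslant C\theta_j$.
\end{proof}

The following lemma says that long optimal arcs can have only few values of $m$.

\begin{lemma}\label{lemsard}
Let $\beta:=\frac12-\frac{k-1}{r}>0$. There is a measurable function $\Theta:[0,h_0]\to[1,+\infty]$ such that $|I|\leqslant C\Theta(m)$ for every arc as in Lemma \ref{lemocc}, and
\[
\int_0^h\Theta(m)\,dm\leqslant Ch^\beta\qquad(0<h\leqslant h_0).
\]
\end{lemma}
\begin{proof}
Let $\Theta(m)=1+\sum_j\theta_j\,\#\{m\text{-critical cubes of generation }j\}$. We may assume $\Theta(m)<\infty$, so that finitely many cubes are $m$-critical. We have $I=E_{Q_0}$. By Lemma \ref{lemocc}, $|E_Q|\leqslant C\theta_j$ if $Q$ is not $m$-critical. In all cases $|E_Q|\leqslant C\theta_j+\sum|E_{Q'}|$, the sum being over the $2^n$ children of $Q$. Subdividing only the critical cubes gives $|I|\leqslant C\Theta(m)$.

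By (F2), at most $C2^{jk}$ cubes of generation $j$ are critical for some $m$. By (F1), each is critical for a set of $m$ of measure at most $4N_0h_j$. Thus
\[
\int_0^h\Theta\leqslant h+C\sum_{j\geqslant0}2^{j(k-1+r/2)}\min(h,h_j).
\]
The terms increase geometrically while $h_j\geqslant h$. They then decrease geometrically, since $r>2k-2$. The largest is $\mathrm O(h^\beta)$.
\end{proof}

\subsection{Proof of Theorem \ref{thmA}}
\step{Step 1: the upper bound.} Let $y=\widehat y_{\infty f}$, which lies in $Q_0$ after some time $t_0$. Since $|\nabla W|^2\leqslant CW$ and $h_i\leqslant C\delta_i^2$, (F2) shows that at most $C2^{ik}$ cubes of generation $i$ meet $\{W\leqslant h_i\}$. Fix $j$. By Lemma \ref{lemocc}(a), the time spent by $y$ in $\{W>h_j\}$ after $t_0$ is at most
\[
C\sum_{i<j}2^{ik}\theta_i\leqslant C2^{jk}\theta_j .
\]
Moreover, $Q_0\cap\{W\leqslant h_j\}$ is covered by at most $C2^{jk}$ compact \emph{pieces}, each a component of a set $Q\cap\{P_Q\leqslant2h_j\}$ of generation $j$.

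Starting at $t_0$, follow $y$ until it meets a piece $X$ not yet used. Go by (F3) to the point of the last visit of $y$ to $X$, and repeat from there. If $y$ visits $X$ at arbitrarily large times, then $\bar y\in X$, and we go to $\bar y$ and stop instead. This eventually happens, because $y(t)\to\bar y$ and each piece is used at most once.

The arcs retained after $t_0$ lie in $\{W>h_j\}$, apart from their endpoints, and $\tw\geqslant0$ on the discarded arcs. We have therefore joined $x$ to $\bar y$ in time at most $C2^{jk}\theta_j$, with $\int w\leqslant v_f(x)+C2^{jk}\theta_jh_j$. We treat $\widehat y_{\infty b}$ in the same way, and join the two trajectories by resting at $\bar y$. This gives
\[
R(T)\leqslant C2^{j(k-1-r/2)}\qquad\text{whenever}\quad T\geqslant C2^{j(k-1+r/2)} .
\]
The largest such $j$ yields $R(T)\leqslant CT^{-\gamma}$.

\step{Step 2: the lower bound.} Take $t_0$ from Lemma \ref{lemloc} for the neighbourhood $Q_0$, and set
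\[
m(T)=\min_{t_0\leqslant t\leqslant T-t_0}W(\widehat y_T(t)).
\]
This function tends to $0$ by Lemma \ref{lemloc}, and is continuous for large $T$ by Lemma \ref{lemcont}. Every $m\in(0,m(T))$ is thus equal to $m(T')$ for some $T'>T$, so that $C\Theta(m)\geqslant T-2t_0$. Integrating over $m$ gives
\[
(T-2t_0)\,m(T)\leqslant Cm(T)^\beta .
\]
Since $1/(1-\beta)=1+\gamma$, we obtain $m(T)\leqslant CT^{-1-\gamma}$.

Insert into $\widehat y_T$ a loop of duration $T$ at a point where $W=m(T)$. By Lemma \ref{lemmove},
\[
R(2T)\leqslant R(T)+Tm(T)\leqslant R(T)+CT^{-\gamma}.
\]
Summing over the horizons $2^iT$ and using $R(2^iT)\to0$, we get $R(T)\geqslant-CT^{-\gamma}$. \qed

\subsection{Coiling a convex problem around the turnpike}
For convex $U$, the cost $\frac12\dot s^2+U(s)$ on a half-line has unique minimizers. If $U$ decreases to $0$, its turnpike is at infinity and its remainder can decay slowly. We coil this half-line into a bounded region of $\R^k$, in such a way that shortcuts never pay.

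\begin{proposition}\label{propreal}
Let $k\geqslant2$, $r\geqslant2$, $0<\kappa\leqslant\frac12$ and $\kappa<\frac{k-1}{r}$. Let $U\in C^\infty([0,\infty))$ be positive, decreasing and convex, with $|U^{(i)}|\leqslant C_iU$ for all $i$ and $\int_0^\infty U^\kappa<\infty$. Then there is a problem of the form described in Theorem \ref{thmB}, satisfying $(A_1)$--$(A_{10})$, such that
\begin{equation}\label{RU}
R(T)\leqslant TU(s)-2\int_s^\infty\sqrt{2U}\qquad\text{for all }T>0,\ s\geqslant0 .
\end{equation}
\end{proposition}

Extend $U$ to a smooth nonincreasing function on $\R$ that is constant on $(-\infty,-1]$, and set $U(\infty)=0$.

The \emph{diamond} of a segment $e=[a,a']$ is the set of points $a+t(a'-a)+\xi$ with $t\in[0,1]$, $\xi\perp e$ and $|\xi|\leqslant\frac14\min(t,1-t)|e|$. The diamonds of two distinct edges of $\mathbb Z^k$ meet at most at a common endpoint. If there is no common endpoint, their distance is at least $3/4$.

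For a large integer $M$, we define a simple lattice path from $0$ to $Me_1$, called the \emph{generator}. Choose a path that starts at $0$ and visits each point of the grid $H=\{0,\dots,\lfloor M/(20k)\rfloor\}^{k-1}$ once. Follow the first axis, with the following change for every even $i\in[M/3,2M/3]$. Instead of going straight from $ie_1$ to $(i+1)e_1$, run through $\{i\}\times H$ along the chosen path, step to $\{i+1\}\times H$, and run back.

The generator has $N\geqslant c_kM^k$ edges. For large $M$, their diamonds all lie in the diamond of $[0,Me_1]$. Since $1+\kappa r<k$, we can fix $M$ so that $d:=\log N/\log M>1+\kappa r$. Set
\[
\nu=\frac{d-1}{\kappa},\qquad g=U^{1/\nu}.
\]
Then $\nu>r$, $\nu/2\geqslant d-1$ and $\int_0^\infty g^{d-1}<\infty$.

\begin{lemma}\label{lemcurve}
There is a smooth injective unit-speed curve $\Gamma:\R\to\R^k$, straight near $-\infty$, which converges at $+\infty$ to a point $\bar y=:\Gamma(\infty)$ outside $\Gamma(\R)$, and has the following properties. Denote by $\rho(y)$ the distance from $y$ to $\overline\Gamma=\Gamma(\R)\cup\{\bar y\}$, and by $\sigma(y)\in(-\infty,\infty]$ the parameter of a nearest point.
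\begin{itemize}
\item[(a)] There is a positive function $l$ such that $g/l$ is bounded and tends to $0$ at $+\infty$. On the ball $B(\Gamma(s),l(s))$ the nearest point is unique, $\sigma$ and $\rho^2$ are smooth, and $|D^i\sigma|+|D^{i+1}(\rho^2)|\leqslant C_il(s)^{1-i}$ for $i\geqslant1$.
\item[(b)] For $s<s'\leqslant\infty$, we have $g(s)\leqslant C\big(g(s')+|\Gamma(s)-\Gamma(s')|\big)$.
\item[(c)] For $s<s'\leqslant\infty$, we have $\displaystyle\int_{[s,s']\cap[0,\infty)}\sqrt U\leqslant C\big(g(s)+|\Gamma(s)-\Gamma(s')|\big)^{1+\nu/2}$.
\end{itemize}
\end{lemma}
\begin{proof}
\emph{Choice of scales.} Let $\bar s_j=\min\{s\geqslant0\mid g(s)\leqslant M^{-j}\}$. By Fubini's theorem, $\sum_j\bar s_jM^{-j(d-1)}\leqslant C\int_0^\infty g^{d-1}$. Hence $\sum_j\bar s_{j+i}M^{-j(d-1)}$ is finite for each fixed $i$. It remains finite if $i=i(j)\geqslant0$ increases to infinity slowly enough. Set $s_0=-\infty$ and $s_j=j+\lceil\bar s_{j+i(j)}\rceil$ for $j\geqslant1$. These integers increase strictly, and
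\begin{equation}\label{scales}
M^jg(s_j)\to0,\qquad\sum_{j\geqslant1}s_jM^{-j(d-1)}<\infty .
\end{equation}

\emph{A polygonal curve.} Let $\Pi_0(s)=se_1$. Given a unit-speed path $\Pi_{j-1}$ in the lattice $M^{1-j}\mathbb Z^k$, define $\Pi_j$ as follows. Keep $\Pi_{j-1}$ up to the parameter $s_j$, replace each later edge by a scaled copy of the generator parallel to the axes, and parametrize by arclength. Each edge is modified only inside its diamond. By induction, $\Pi_j$ is a simple path in $M^{-j}\mathbb Z^k$. Define $\Pi$ by $\Pi=\Pi_j$ on $(-\infty,s_{j+1}]$.

Let $\mu$ be the measure with density $M^{-j(d-1)}$ on $[s_j,s_{j+1})$. An edge of $\Pi_j$ in this range has mass $N^{-j}$. By \eqref{scales}, $\mu([0,\infty))<\infty$ and $g^{d-1}ds\leqslant C\,d\mu$.

The part of $\Pi$ that descends from an edge of $\Pi_i$, if nonempty, is called an \emph{$i$-arc}. It lies in the diamond of that edge. Before $s_{i+1}$, an $i$-arc is the edge itself. After $s_{i+1}$, it has mass at most $N^{-i}=M^{-id}$, with equality if another $i$-arc follows it. As the total mass is finite, there is a last $i$-arc. Thus $\Pi$ converges to a point $\bar y$, and we attach $s=\infty$ to the last $i$-arc. Since $\Pi_i$ is simple,
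\begin{equation}\label{sep}
|\Pi(s)-\Pi(s')|<\tfrac34M^{-i}\ \Longrightarrow\ s,s'\text{ lie in equal or consecutive $i$-arcs.}
\end{equation}
For $s\in[s_j,s_{j+1})$, take $i=j+1$ in \eqref{sep}. The ball $B(\Pi(s),\frac34M^{-j-1})$ then meets $\Pi$ only along three consecutive edges of $\Pi_{j+1}$, and does not contain $\bar y$. In particular, $\Pi$ is injective.

\emph{Smoothing.} Fix a smooth embedded arc of length $2$ in the unit disc that agrees, near its ends, with two perpendicular radii. At each corner $\Pi(s)$ with $s\in[s_j,s_{j+1})$, insert a copy of this arc in the ball of radius $M^{-j-1}/10$. This defines $\Gamma$ and does not shift the parameter outside these balls. The doubled balls are disjoint, and each meets $\Pi$ only along the two sides of its corner. Hence
\begin{equation}\label{bilip}
|\Pi(s)-\Pi(s')|\leqslant C|\Gamma(s)-\Gamma(s')| .
\end{equation}

For $s\in[s_j,s_{j+1})$, the part of $\overline\Gamma$ within $cM^{-j}$ of $\Gamma(s)$, magnified by $M^j$, is congruent to a piece of one of finitely many smooth embedded arcs. The tubular neighbourhood theorem and \eqref{scales} give (a), with $l(s)=c'M^{-j}$ and $c'$ small.

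If $|\Gamma(s)-\Gamma(s')|\geqslant l(s)$, then (b) follows from $g\leqslant Cl$. Otherwise $|s-s'|\leqslant1$ by \eqref{sep} and \eqref{bilip}, and (b) follows from $|U'|\leqslant CU$.

For (c), let $\lambda=g(s)+|\Gamma(s)-\Gamma(s')|$. Since $\int_0^\infty\sqrt U<\infty$, we may assume that $\lambda$ is small. By \eqref{sep} and \eqref{bilip}, $[s,s']$ is covered by two $i$-arcs with $M^{-i}\leqslant C\lambda$. Each has length $M^{-i}$ or mass at most $M^{-id}$. As $g\leqslant\lambda$ on $[s,s']$, both cases give $\int_s^{s'}g^{d-1}\leqslant C\lambda^d$. Finally, $\sqrt U=g^{\nu/2}\leqslant\lambda^{\nu/2-d+1}g^{d-1}$ on $[s,s']$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{propreal}]
We take $\dot y=u$, $x=z=\Gamma(0)$, and for $\Omega$ a closed ball centered at $0$ of radius greater than $\sqrt{2U(0)}$.

\step{Step 1: the cost.} Let $\epsilon>0$ be small, with $4\epsilon g\leqslant l$. For $a\leqslant4$, the tube $\mathcal T_a=\{\rho<a\epsilon g(\sigma)\}$ is open, and $\sigma$ is smooth on it. Let $\chi$ be a fixed smooth function of $\rho^2/(\epsilon g(\sigma))^2$, with values in $[0,1]$, equal to $1$ on $\mathcal T_2$ and to $0$ outside $\mathcal T_3$. Since $\overline{\mathcal T_3}\subset\mathcal T_4\cup\{\bar y\}$, $\chi$ is smooth away from $\bar y$.

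Let $\widetilde\rho$ be a regularized distance to $\overline\Gamma$ \cite[Chapter VI, Theorem 2]{St}. It is smooth off $\overline\Gamma$, with $c\rho\leqslant\widetilde\rho\leqslant C\rho$ and $|D^i\widetilde\rho|\leqslant C_i\rho^{1-i}$. Let $\psi\in C_c^\infty(\R^k)$ be even, with $\psi(u)=\frac12|u|^2$ for $|u|\leqslant2$. For a large constant $\Lambda$, set
\begin{align*}
Z&=\chi\,g(\sigma)^{\nu-2}\rho^2+(1-\chi)\widetilde\rho^{\,\nu},&V&=\chi\,U(\sigma)+\Lambda Z,\\
\zeta&=\chi\,(|\nabla\sigma|^2-1),&K(y,u)&=\tfrac12|u|^2+\zeta\,U(\sigma)\,\psi\big(u/\sqrt{U(\sigma)}\big).
\end{align*}
Terms containing the factor $\chi$ are zero outside $\mathcal T_3$, and $\widetilde\rho=0$ on $\overline\Gamma$. The cost is
\[
f^0(y,u)=K(y,u)+V(y)+Z(y).
\]

Since $|\nabla\sigma|=1$ on $\Gamma$, Lemma \ref{lemcurve}(a) gives $|\zeta|\leqslant C\epsilon g(\sigma)/l(\sigma)$. Fix $\epsilon$ so that $|\zeta|\,\|D^2\psi\|_\infty\leqslant\frac12$. Then $|\zeta|\leqslant\frac12$, $D_u^2K\geqslant\frac12I$ and $K\geqslant\frac14|u|^2$. From now on constants may depend on $\epsilon$.

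We have $Z\geqslant c\rho^\nu$ everywhere, and $\rho\geqslant2\epsilon g(\sigma)$ outside $\mathcal T_2$. Hence, for large $\Lambda$,
\begin{equation}\label{Vlow}
V\geqslant U(\sigma)\quad\text{and}\quad V\geqslant c\Lambda\rho^\nu\quad\text{on }\R^k .
\end{equation}
On the curve, $f^0(\Gamma(s),u)=\frac12|u|^2+U(s)$.

All these functions are smooth for $y\neq\bar y$. By Lemma \ref{lemcurve}(a) and $|U^{(i)}|\leqslant C_iU$, each $y$-derivative in $\mathcal T_4$ costs at most a factor $C/g(\sigma)$. With $\lambda=\rho+g(\sigma)$ and $F=K-\frac12|u|^2$, we get
\begin{align*}
|D^iV|+|D^iZ|&\leqslant C_\Lambda\lambda^{\nu-i}&&(i\leqslant r),\\
|D_y^iD_u^{i'}F|&\leqslant C\lambda^{\nu(1-i'/2)-i}&&(i+i'\leqslant2,\ i'\leqslant1),
\end{align*}
together with $|D_u^2F|\leqslant C|\zeta|$. As $y\to\bar y$, we have $\lambda\leqslant C|y-\bar y|$ by Lemma \ref{lemcurve}(b), and $\zeta\to0$ because $g/l\to0$. Since $\nu>r\geqslant2$, all these derivatives tend to $0$, uniformly in $u$. Therefore $f^0$ is $C^2$, and the static cost $V+Z$ is $C^r$ with zero Hessian at $\bar y$.

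\step{Step 2: shortcuts do not pay.} For $m\geqslant0$, let
\[
G_m(s)=\int_{\max(s,0)}^\infty\sqrt{2(U-m)_+}\,.
\]
Let $y:[0,t_*]\to\R^k$ be Lipschitz, with $y(0)=x$ and $V(y(t))\geqslant m=V(y(t_*))>0$. We claim that, if $\Lambda$ is large enough (independently of $y$ and $m$), then
\begin{equation}\label{calib}
\int_0^{t_*}\big(K(y,\dot y)+V(y)-m\big)\,dt\geqslant G_m(0).
\end{equation}
By \eqref{Vlow}, $G_m(\sigma(y(t_*)))=0$. So it suffices to divide $[0,t_*]$ into intervals on each of which the integral dominates the change of $G_m(\sigma(y))$.

An interval starting in $\mathcal T_2$ lasts until $y$ leaves $\mathcal T_2$. An interval starting at $y_0\notin\mathcal T_2$ lasts until $|y-y_0|=\rho(y_0)/2$. Both kinds are stopped at $t_*$. There are finitely many intervals, because $y$ avoids $\bar y$, so that $\rho$ has a positive minimum on the compact set $y([0,t_*])\setminus\mathcal T_2$.

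In $\mathcal T_2$ we have $K=\frac12|\nabla\sigma|^2|u|^2$ for $|u|\leqslant2\sqrt{U(\sigma)}$. With $a=(U(\sigma)-m)_+$, this range contains the points $\pm\sqrt{2a}\,\nabla\sigma/|\nabla\sigma|^2$. The convex function $K(y,\cdot)$ lies above its tangent planes at these points, and $V-m\geqslant a$. Hence
\[
K(y,\dot y)+V-m\geqslant\sqrt{2a}\,|\langle\nabla\sigma,\dot y\rangle|\geqslant\Big|\frac{d}{dt}G_m(\sigma(y))\Big| .
\]
This settles the intervals of the first kind.

Consider an interval of the second kind, from $y_0$ to $y_1$, and let $\rho_0=\rho(y_0)$. We have $g(\sigma(y_0))\leqslant C\rho_0$ and $|\Gamma(\sigma(y_0))-\Gamma(\sigma(y_1))|\leqslant3\rho_0$. Lemma \ref{lemcurve}(b) and (c) give
\[
g(\sigma(y_1))\leqslant C\rho_0,\qquad|G_m(\sigma(y_0))-G_m(\sigma(y_1))|\leqslant C\rho_0^{1+\nu/2},
\]
with $C$ independent of $\Lambda$. If the two values of $G_m$ agree, there is nothing to prove. Otherwise $U>m$ at one of the two parameters, so $m\leqslant C\rho_0^\nu$. For large $\Lambda$, \eqref{Vlow} then gives $V-m\geqslant c\Lambda\rho_0^\nu$ on the whole interval. In particular the interval does not end at $t_*$, so $|y_1-y_0|=\rho_0/2$. Since $K+V-m\geqslant\sqrt{V-m}\,|\dot y|$, the integral is at least $c\sqrt\Lambda\,\rho_0^{1+\nu/2}$. Taking $\Lambda$ large proves \eqref{calib}.

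If $\inf V=0$ along a trajectory starting at $x$, apply \eqref{calib} up to the first time when $V=m$, and let $m\to0$. This gives $\int(K+V)\geqslant G_0(0)$.

\step{Step 3: value and uniqueness.} Take a trajectory from $x$ to $x$ in time $T$, and split it where $V$ is smallest. As $K$ is even in $u$, Step 2 applies to both parts. Thus
\begin{equation}\label{value}
\int_0^Tf^0\,dt\geqslant\min_{0\leqslant m\leqslant U(0)}\big(mT+2G_m(0)\big)+\int_0^TZ(y)\,dt .
\end{equation}
Conversely, given $m\in[0,U(0)]$, solve $\dot s=\sqrt{2(U(s)-m)_+}$, $s(0)=0$, on $[0,T/2]$, and return symmetrically. Then $U(s(t))\geqslant m$, and $\Gamma(s(t))$ is admissible, with cost $mT+\int_0^T\dot s^2\,dt\leqslant mT+2G_m(0)$. So $v(T,x,x)$ is the minimum in \eqref{value}, and it is attained.

By \eqref{value}, $Z=0$ along any optimal trajectory. Such a trajectory has finite length, so it has the form $\Gamma(s(t))$, with cost $\int(\frac12\dot s^2+U(s))\,dt$. It satisfies $s\geqslant0$, since otherwise $\max(s,0)$ would be cheaper. The nonnegative admissible functions $s$ with the given endpoints form a convex set, on which this functional is strictly convex. Hence the solution is unique for every $T>0$.

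In infinite horizon, a finite cost forces $\inf V=0$, so the cost is at least $G_0(0)+\int Z$. The value $G_0(0)$ is attained by $\dot s=\sqrt{2U(s)}$. Thus $v_f(x)=v_b(x)=G_0(0)$, and uniqueness follows as before.

This proves $(A_2)$--$(A_4)$. By \eqref{Vlow}, $f^0$ is bounded away from $0$ outside every neighbourhood of $(\bar y,0)$, and it vanishes at that point. This gives $(A_5)$ with $\bar v=0$, and $(A_6)$ with $S=0$. Assumptions $(A_1)$ and $(A_7)$--$(A_9)$ are clear, and $(A_{10})$ holds with $\Sigma=0$ and $W=V+Z$. Finally, choosing $m=U(s)$ in the formula for $v(T,x,x)$ gives \eqref{RU}.
\end{proof}

\subsection{Proof of Theorem \ref{thmB}}
\step{Case (i), $k\geqslant2$.} Take $U(s)=(1+s)^{-a}$ with $a>a_0:=\max(2,\frac r{k-1})$, and $\kappa\in(1/a,1/a_0)$. In \eqref{RU}, choose $s$ with $(1+s)^{1+a/2}=(a-2)T$. This gives, for large $T$,
\[
R(T)\leqslant\frac{1-4\sqrt2}{a-2}\,(1+s)^{1-a/2}=-cT^{-\frac{a-2}{a+2}} .
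\]
As $a\downarrow a_0$, the exponent $\frac{a-2}{a+2}$ tends to $\max(\gamma,0)<\gamma'$.

\step{Case (i), $k=1$.} Here $\gamma=1$. Take $f^0=\frac12u^2+V(y)$ with $V=y^{2j}$, $j\geqslant2$, and take $x=z=1$, $\Omega=[-2,2]$. This strictly convex problem satisfies all the assumptions, with $v_f(1)=v_b(1)=\int_0^1\sqrt{2V}$. For $0<a<1$, follow $\dot y=-\sqrt{2(V(y)-V(a))_+}$ on $[0,T/2]$ and return symmetrically. This gives $R(T)\leqslant TV(a)-2\int_0^a\sqrt{2V}$. The choice $a^{1-j}=(j+1)T$ yields $R(T)\leqslant-cT^{-(j+1)/(j-1)}$, and it remains to take $j$ large.

\step{Case (ii).} Now $\kappa=\frac12$ is allowed. Choose $1\leqslant T_1<T_2<\cdots\to\infty$ such that $\omega(T)+1/T\leqslant2^{-i}$ for $T\geqslant T_i$, and set
\[
U(s)=\sum_{i\geqslant1}4^{-i}\,T_{i+1}^{-2}\,e^{-2s/T_{i+1}} .
\]
Then $\int_0^\infty\sqrt U\leqslant1$, so Proposition \ref{propreal} applies. By monotonicity, $U(s)\leqslant s^{-2}$. For $T\in[T_i,T_{i+1}]$, we take $s=T$ in \eqref{RU} and keep only the $i$-th term of $U$ in the integral:
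\[
R(T)\leqslant\frac1T-\frac{2\sqrt2}{e}\,2^{-i}\leqslant\frac1T-2^{-i}\leqslant-\omega(T).
\]
The theorem is proved. \qed

\subsection{Proof of Theorem \ref{thmC}}
Let $V_1(y)=e^{-1/y^2}\sin^2(\pi/y)$, with $V_1(0)=0$, and let $a_i=\int_0^{1/i}\sqrt{2V_1}>0$. Choose $1\leqslant T_1<T_2<\cdots\to\infty$ such that $\omega(T)+4/T\leqslant a_i$ for $T\geqslant T_i$. Let $V_2$ be smooth, even, flat at $0$ and increasing on $[0,\infty)$, with $V_2(0)=0$ and $V_2(1/i)\leqslant a_i/T_{i+1}$. Set $V=V_1+V_2$, $x=z=1$ and $\Omega=\{u\mid u^2\leqslant4+2\max_{[0,1]}V\}$.

Since $\frac12\dot y^2+V\geqslant\sqrt{2V}\,|\dot y|$, we have $v_f(1)=v_b(1)=\int_0^1\sqrt{2V}$. The only optimal trajectory in infinite horizon is the solution of $\dot y=-\sqrt{2V(y)}$.

\step{Step 1: the remainder.} Let $T\in[T_i,T_{i+1}]$. The solution of $\dot y=-\sqrt{2V+4T^{-2}}$ goes from $1$ to $1/i$ in time at most $T/2$. Its cost is at most $\int\dot y^2\,dt\leqslant\int_{1/i}^1\sqrt{2V}+2/T$. Resting at $1/i$ and returning symmetrically, we obtain
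\[
R(T)\leqslant-2a_i+\frac4T+TV_2(1/i)\leqslant-\omega(T).
\]

\step{Step 2: the assumptions.} Without the control constraint, minimizers of $(\mathcal P_T)$ exist and solve $\ddot y=V'(y)$. Since $V\geqslant V(1)$ on $[1,\infty)$ and $V\geqslant V(0)$, truncation shows that they stay in $[0,1]$. By Rolle's theorem and conservation of energy, $\frac12\dot y^2=V(y)-m$ for some $m\geqslant0$. They therefore satisfy the constraint, and are exactly the solutions of $(\mathcal P_T)$. All assumptions other than uniqueness for $(\mathcal P_T)$ follow, with $S=\Sigma=0$.

The number $m$ determines the solution, because $\dot y(0)=-\sqrt{2(V(1)-m)}$. Rescaling time linearly gives
\[
v(T+h,1,1)\leqslant v(T,1,1)+mh+\mathrm O(h^2),
\]
locally uniformly in $T$. Hence $v(\cdot,1,1)$ is locally semiconcave, and so differentiable outside a countable set. Wherever it is differentiable, $m$ equals its derivative, and the solution is unique. \qed

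\section{Conclusions}
For problems satisfying $(A_1)$--$(A_{10})$ with $r>2k-2$, the remainder in the expansion of \cite{ATZ} is $\mathrm O(T^{-\gamma})$, and $\gamma$ cannot be increased. For $r<2k-2$, or when uniqueness may fail at countably many horizons, the original $\mathrm o(1)$ is best possible.

Two questions are left open. For $k\geqslant2$, our examples have a $C^r$ static cost but only a $C^2$ running cost, and we do not know whether $\gamma$ remains optimal when all of $f^0$ is required to be $C^r$ with $r\geqslant3$. At the threshold $r=2k-2$, we have excluded power rates, but not slower universal rates.

\end{document}
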